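# THE SHARP DRIFT THRESHOLD FOR LEARNING WIRELESS RESOURCE ALLOCATIONS WITH NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how fast a fading channel may change while a fixed number of Newton steps per epoch keeps the sampled dual of a resource allocation problem solved to its statistical accuracy $V$. Eisen, Gatsis, Pappas and Ribeiro certify one step when successive duals differ uniformly by $O(V^{1/2})$, under further conditions on their gradients. Assuming that the smooth part of the regularized empirical dual is self-concordant, we show that one step tolerates uniform drift of order $V^{3/8}$, with no condition on the gradients. More precisely, for fixed $s$ and $V\to0$, $s$ steps tolerate any fixed fraction below one of the drift
$$D_s^\star(V)=\frac{\sqrt2}{3}\,(2V)^{3/2^{s+2}} .$$
Both the exponent and the constant are optimal over this class of losses. At any fixed multiple above one of $D_s^\star(V)$, and in sufficiently high dimension, every randomized method limited to $s$ rounds of local queries fails with high probability. This remains true if the method knows the previous dual completely and evaluates derivatives of all orders at many points per round.

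***Index Terms*—** wireless communications, resource allocation, Newton's method, non-stationary channel, oracle complexity

## 1. INTRODUCTION

Wireless networks share power and bandwidth according to the state of a fading channel. For a large class of such problems the best policy is described by finitely many Lagrange multipliers, which can be learned from channel samples [3, 4]. When users move, the channel law changes and the multipliers must be learned again, with little time for computation between changes.

Eisen, Gatsis, Pappas and Ribeiro [1] meet this constraint with one Newton step per epoch, adapting an idea from large scale learning [5]. A companion paper treats windowed samples and control systems [2]. The main theorem of [1] preserves accuracy $V$ if successive dual functions differ by at most about $V^{1/2}/24$, and if a second condition on their gradients holds. Other analyses of online Newton methods start from the displacement of the minimizers [6, 7], and the exact worst case of one step is known in terms of the initial Newton decrement [8]. Recent work covers first order tracking without strong convexity [9] and computation budgets for drifting least squares [10]. Under a uniform drift $D$, the classical stability estimate moves a minimizer by $O(D^{1/2})$ [11]. Combining it with quadratic convergence again gives the tolerance $V^{1/2}$. We know of no earlier guarantee beyond that order in this model.

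In this paper we determine the tolerance up to a factor $1+o(1)$. After recalling the problem (Section 2) and the method (Section 3), we prove that for self-concordant risks one step tolerates drift $(0.611\ldots-o(1))V^{3/8}$, and we give the corresponding value for any fixed number of steps (Section 4). The reason is that two self-concordant functions at uniform distance $D$ have gradients within $O(D^{2/3})$ in the local norm. We then prove that in high dimension no method using the same number of rounds of local queries tolerates more (Section 5). Section 6 evaluates the bounds.

Several of our tools are known. The gradient estimate is a self-concordant form of the Landau–Kolmogorov inequality, whose extremal function is an Euler spline [12, 13]. Keeping a nonsmooth term inside the Newton model follows [14]. Revealing one hidden direction per round goes back to [15]. Lower bounds that match the order of quadratic convergence appear in [16], and bounds for parallel higher order queries in [17]. Our contribution is the drift threshold, together with a construction that attains its exact constant.

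## 2. RESOURCE ALLOCATION AS A DRIFTING EMPIRICAL RISK

In the model of [1, 3], a power policy $p(h)$ and ergodic averages $y$ solve
$$\max_{p,y}\ C(y)\quad\text{s.t.}\quad y\le \mathbb E_h F(h,p(h)),\qquad G(y)\ge0 .$$
With multipliers $\mu=(\mu',\mu'')\in\mathbb R^n$, the dual function is the expectation of the convex loss
$$f(\mu,h)=\sup_{p,y}\big\{C(y)+\mu'^{T}(F(h,p)-y)+\mu''G(y)\big\}.\tag{1}$$
The experiments in [1] instead maximize an expected instantaneous utility $U$ under an average power budget. With a vector of budgets $p_{\max}$, this gives
$$f(\mu,h)=\sup_p\big\{U(h,p)+\mu^T(p_{\max}-p)\big\}.\tag{2}$$
As in [1], the analysis does not depend on the particular form of $f$.

At epoch $k$ the channel has law $\mathcal H_k$. Let $L_k(\mu)=\mathbb E_{\mathcal H_k}f(\mu,h)$, and let $\hat L_k$ be the average of $f(\mu,\cdot)$ over $N$ samples. The statistical accuracy $V=V_N>0$ is a high probability uniform bound on $|\hat L_k-L_k|$. The function to be minimized is
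$$\hat R_k=\hat L_k+\varphi,\tag{3}$$
where the convex regularizer $\varphi$ does not depend on $k$. The choice in [1] is
$$\varphi(\mu)=\tfrac{\alpha V}{2}\|\mu\|^2-\beta V\,\mathbf 1^T\log_\epsilon\mu .\tag{4}$$
Here $\alpha,\beta>0$, and $\log_\epsilon$ equals $\log$ on $[\epsilon,\infty)$ and its second order Taylor polynomial at $\epsilon$ elsewhere. We call $\mu$ *$V$-accurate* for $\hat R_k$ if $\hat R_k(\mu)-\inf\hat R_k\le V$.

## 3. SECOND ORDER TRACKING METHOD

Split the regularizer as $\varphi=\varphi_0+\psi$, where $\varphi_0$ is twice differentiable and $\psi$ is proper, closed and convex. Write $g_k=\hat L_k+\varphi_0$, so that $\hat R_k=g_k+\psi$. The Newton direction of $\hat R_k$ at $x$ is
$$d_k(x)=\operatorname*{argmin}_d\Big\{\nabla g_k(x)^Td+\tfrac12d^T\nabla^2g_k(x)d+\psi(x+d)\Big\}.\tag{5}$$
For $\psi=0$ this is the ordinary Newton direction used in [1]. One may also take $\psi$ to be the barrier in (4), or the indicator of $\mu\ge0$.

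> **Algorithm 1** (tracking with $s$ steps per epoch)
>
> **Input:** a point $\mu_0$ that is $V$-accurate for $\hat R_0$.
>
> For $k=0,1,\dots$
> 1. Sample $\mathcal H_{k+1}$, form $\hat R_{k+1}$, and set $x\leftarrow\mu_k$.
> 2. Repeat $s$ times: $x\leftarrow x+d_{k+1}(x)$.
> 3. Set $\mu_{k+1}=x$ and allocate resources by maximizing the Lagrangian at $\mu_{k+1}$.

With $s=1$ and $\psi=0$, step 2 is the update analyzed in [1, Theorem 1].

## 4. CONVERGENCE ANALYSIS

Let $g$ be a $C^2$ function with positive definite Hessian on an open convex set $\Omega$. Put $\|v\|_x=(v^T\nabla^2g(x)v)^{1/2}$, with dual norm $\|\cdot\|_x^*$. Following [18], $g$ is *self-concordant* if, whenever $x\in\Omega$ and $a=\|v\|_x<1$, we have $x+v\in\Omega$ and
$$(1-a)^2\nabla^2g(x)\preceq\nabla^2g(x+v)\preceq(1-a)^{-2}\nabla^2g(x).\tag{6}$$
For closed $C^3$ functions this is the usual condition $|D^3g(x)[v,v,v]|\le2\|v\|_x^3$.

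Write $B=g(x+v)-g(x)-\nabla g(x)^Tv$. Integration along the segment gives the standard estimates [18, 19]
$$\Big|B-\frac{a^2}{2}\Big|\le\frac{a^3}{3(1-a)},\qquad a-\log(1+a)\le B\le\frac{a^2}{2(1-a)},\tag{7}$$
$$\|\nabla g(x+v)-\nabla g(x)-\nabla^2g(x)v\|^*_{x+v}\le q(a):=\Big(\frac a{1-a}\Big)^2 .\tag{8}$$
The lower bound $B\ge a-\log(1+a)$ holds for all $x+v\in\Omega$, including when $a\ge1$. We write $\|v\|_{k,x}$ for the local norm of $g_k$.

**Assumption 1** *The functions $g_k$ and $g_{k+1}$ are self-concordant on a common domain $\Omega$, outside which the risks are $+\infty$.*

**Assumption 2** *On a set $\mathcal M$ we have*
$$|\hat L_k-L_k|\le V,\qquad|\hat L_{k+1}-L_{k+1}|\le V,\qquad|L_{k+1}-L_k|\le D_k .$$
*With $\delta_k=D_k+2V$ and $t_k=(3\delta_k/4)^{1/3}$, the set $\mathcal M$ contains the ellipsoid $\{\mu_k+v:\|v\|_{k,\mu_k}\le2t_k\}$.*

Assumption 1 with $\psi=0$ is the property on which the analysis in [1] rests. There it is inferred from self-concordance of the individual losses and regularizers. We assume it directly, because multiplying a term by $1/N$ or $\beta V$ need not preserve (6). Placing the barrier in $\psi$ removes the barrier from this requirement.

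Assumption 2 is imposed in [1] with $\mathcal M$ equal to the whole space. The local form matters for (1): there $L_{k+1}-L_k$ is positively homogeneous, so it is unbounded unless it vanishes. Our conclusions are deterministic on the event that the two assumptions hold, and therefore inherit its probability.

The theorem of [1] additionally assumes $\Delta$-Lipschitz loss gradients, a gradient sampling error of at most $V^{1/2}$, and a bound $\bar D_k$ on the gradient drift. Its two conditions are
$$\Big(\frac{2(\Delta+(\alpha+\beta/\epsilon^2)V)}{\alpha}\Big)^{1/2}+\frac{2V^{1/2}+\bar D_k}{(\alpha V)^{1/2}}<\frac14,\tag{9}$$
$$144(5V+2D_k)^2\le V.\tag{10}$$
We drop the three additional assumptions and (9), and we relax (10). For $t_k<1/6$ define
$$\rho_k=\frac{2t_k^2}{1-t_k},\qquad\kappa_k=\Big(\frac{1-2t_k}{1-6t_k}\Big)^{1/2},\qquad\Lambda_k=\kappa_k\big(\rho_k+\sqrt{2V}+V\big).\tag{11}$$
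The argument has three steps. The first turns closeness of values into closeness of derivatives.

**Lemma 1** *Let Assumptions 1–2 hold with $t_k<1/6$, and put $|v|=\max\{\|v\|_{k,\mu_k},\|v\|_{k+1,\mu_k}\}$. Then for every $v$,*
$$\big|(\nabla g_{k+1}(\mu_k)-\nabla g_k(\mu_k))^Tv\big|\le\rho_k|v|,\qquad|v|\le\kappa_k\|v\|_{k+1,\mu_k}.$$

*Proof.* Normalize $|v|=1$ and write $t=t_k$, so that $\delta_k=4t^3/3$. Let $u(\tau)=(g_{k+1}-g_k)(\mu_k+\tau v)$. The regularizer cancels in this difference, so $|u(\tau)|\le\delta_k$ for $|\tau|\le2t$. Applying (7) to both functions gives
$$\Big|u(\tau)-u(0)-\tau u'(0)-\frac{\tau^2}{2}u''(0)\Big|\le\frac{2|\tau|^3}{3(1-|\tau|)} .$$
Subtracting the expansions at $\tau=\pm t$ removes the even terms:
$$|u'(0)|\le\frac{\delta_k}{t}+\frac{2t^2}{3(1-t)}\le\frac{2t^2}{1-t}.$$
This is the first claim. Adding the expansions at $\tau=\pm2t$ removes the odd term:
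$$|u''(0)|\le\frac{\delta_k}{t^2}+\frac{8t}{3(1-2t)}\le\frac{4t}{1-2t}.$$
Now $u''(0)=\|v\|_{k+1,\mu_k}^2-\|v\|_{k,\mu_k}^2$, and the larger of these two terms equals one. Hence $\|v\|_{k+1,\mu_k}^2\ge1-4t/(1-2t)=\kappa_k^{-2}$. ∎

The second step bounds the Newton decrement $\lambda(x)=\|d_{k+1}(x)\|_{k+1,x}$ at the previous iterate.

**Lemma 2** *Under the hypotheses of Lemma 1, if $\mu_k$ is $V$-accurate for $\hat R_k$, then $\lambda(\mu_k)\le\Lambda_k$.*

*Proof.* Write $x=\mu_k$, $d=d_{k+1}(x)$ and $\lambda=\lambda(x)$. Optimality in (5) means that
$$\xi:=-\nabla g_{k+1}(x)-\nabla^2g_{k+1}(x)d\in\partial\psi(x+d).\tag{12}$$
Hence $\nabla g_{k+1}(x)^Td+\psi(x+d)-\psi(x)\le-\lambda^2$. By Lemma 1,
$$\nabla g_k(x)^Td+\psi(x+d)-\psi(x)\le-\lambda^2+\rho_k|d|\le-|d|\,(\lambda/\kappa_k-\rho_k).$$
Let $z=\sqrt{2V}/(1+\sqrt{2V})$. If $|d|\le z$, then $\lambda\le\sqrt{2V}\le\Lambda_k$.

Otherwise consider $x'=x+(z/|d|)d$. The accuracy of $x$, the convexity of $\psi$ and (7) give
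$$-V\le\hat R_k(x')-\hat R_k(x)\le-z(\lambda/\kappa_k-\rho_k)+\frac{z^2}{2(1-z)} .$$
Therefore $\lambda/\kappa_k-\rho_k\le V/z+z/(2(1-z))=\sqrt{2V}+V$. ∎

The third step is the familiar quadratic convergence estimate. We prove it because its leading constant enters the threshold.

**Lemma 3** *Let Assumption 1 hold, $x\in\Omega$ and $\lambda(x)\le\bar\lambda\le1/4$. Then $x_+=x+d_{k+1}(x)$ lies in $\Omega$, and*
$$\lambda(x_+)\le q(\bar\lambda),\qquad\hat R_{k+1}(x_+)-\inf\hat R_{k+1}\le\frac{q(\bar\lambda)^2}{2(1-q(\bar\lambda))}.$$

*Proof.* Membership in $\Omega$ follows from $\lambda(x)<1$. Take $\xi$ from (12), and put $e=\nabla g_{k+1}(x_+)+\xi$ and $\bar q=q(\bar\lambda)$. By (8), $\|e\|^*_{k+1,x_+}\le\bar q$.

Let $d_+=d_{k+1}(x_+)$. Use (12) at both $x$ and $x_+$. Monotonicity of $\partial\psi$ gives
$$(e+\nabla^2g_{k+1}(x_+)d_+)^Td_+\le0,$$
so $\lambda(x_+)\le\bar q$.

For $y\in\Omega$ and $a=\|y-x_+\|_{k+1,x_+}$, the lower bound in (7) and the subgradient inequality for $\xi$ give
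$$\hat R_{k+1}(y)-\hat R_{k+1}(x_+)\ge-\bar qa+a-\log(1+a)\ge\bar q+\log(1-\bar q)\ge-\frac{\bar q^2}{2(1-\bar q)}.\qquad∎$$

Together the three lemmas give the main theorem. Recall that $D_s^\star(V)=\frac{\sqrt2}{3}(2V)^{3/2^{s+2}}$.

**Theorem 1** *Let Assumptions 1–2 hold, let $\mu_k$ be $V$-accurate for $\hat R_k$, and let $\mu_{k+1}$ be produced by Algorithm 1 with $s\ge1$ steps.*

*(a) Suppose $t_k<1/6$ and $\Lambda_k\le1/4$. With $\lambda_0=\Lambda_k$ and $\lambda_{j+1}=q(\lambda_j)$,*
$$\hat R_{k+1}(\mu_{k+1})-\inf\hat R_{k+1}\le\frac{\lambda_s^2}{2(1-\lambda_s)}.\tag{13}$$

*(b) For $s=1$, the point $\mu_{k+1}$ is $V$-accurate for $\hat R_{k+1}$ whenever*
$$V\le\frac1{3600},\qquad D_k+2V\le\frac{V^{3/8}}{16}.\tag{14}$$

*(c) For every $\eta\in(0,1)$ there is $V_0>0$, depending only on $s$ and $\eta$, such that $\mu_{k+1}$ is $V$-accurate for $\hat R_{k+1}$ whenever $V\le V_0$ and*
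$$D_k\le(1-\eta)D_s^\star(V).$$

*Proof.* (a) Apply Lemma 2, and then Lemma 3 $s$ times. This is allowed because $q(\lambda)\le\lambda$ on $[0,1/4]$.

(b) Put $w=V^{1/8}$, so that $w\le0.36$. Then $t_k\le(3/64)^{1/3}w\le0.361w\le0.13$. It follows that
$$\kappa_k\le1.84,\qquad\rho_k\le0.3w^2,\qquad\sqrt{2V}+V\le0.186w^2 .$$
Thus $\Lambda_k\le0.9w^2\le0.12$ and $\lambda_1\le1.05\sqrt V\le0.02$. The right side of (13) is at most $0.57V$.

(c) The bound (13) increases with $D_k$, so it suffices to evaluate it at $D_k=(1-\eta)D_s^\star(V)$. Let $\sigma=(2V)^{2^{-(s+1)}}$, so that $D_s^\star(V)=\frac{\sqrt2}{3}\sigma^{3/2}$. As $V\to0$ we have $t_k\to0$, $V=o(D_k)$ and $\sqrt V=o(\sigma)$. Since $2t_k^2=(9/2)^{1/3}\delta_k^{2/3}$,
$$\Lambda_k=\big((1-\eta)^{2/3}+o(1)\big)\sigma,\qquad\lambda_s=(1+o(1))\Lambda_k^{2^s}.$$
The right side of (13) is therefore $\big((1-\eta)^{2^{s+2}/3}+o(1)\big)V$, which is below $V$ for small $V$. ∎

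By induction, all iterates remain $V$-accurate for as long as the hypotheses hold.

Condition (10) forces $V\le1/3600$ and $D_k+2V\le V^{1/2}/24$. It thus implies (14), so Theorem 1 admits every pair $(V,D_k)$ that [1] admits. For $s=1$ and small $D_k$ and $V$, the bound (13) is $O(D_k^{8/3}+V^2)$, compared with $O(D_k^2+V^2)$ in [1, Lemma 2].

If the risks are self-concordant only after multiplication by a constant $M^2$, the theorem applies with $V$ and $D_k$ replaced by $M^2V$ and $M^2D_k$.

## 5. OPTIMALITY ANALYSIS

We now compare Algorithm 1 with a much larger class of methods. A *local query* at a point returns the germ of the new risk there, which includes its value and all derivatives that exist. An *$(s,Q)$-method* is a possibly randomized procedure that makes $s$ adaptive rounds of at most $Q$ local queries each, and then outputs a point. It knows the previous risk completely, and its computation is unrestricted. It learns which new risk has occurred only through its queries. Algorithm 1 is an $(s,1)$-method.

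The hard instances start from a periodic perturbation that moves the minimizer as far as Lemma 1 allows. Smaller perturbations then defeat the successive rounds. The next lemma supplies these smaller pieces.

We write $\|D^3W\|$ for the operator norm of the third derivative. By symmetry it equals $\sup_{\|v\|=1}|D^3W[v,v,v]|$. The coordinate vectors are $e_i$.

**Lemma 4** *For every $\nu\in(0,1)$ there is $K\ge4$, independent of $n$, with the following property. For $i\ne j$ there is a smooth function $W_{ij}$ on $\mathbb R^n$ such that:*

*(a) $\|D^3W_{ij}\|\le2+\nu$ everywhere;*

*(b) $W_{ij}$ is supported in $Z_{ij}=\{z:\|z\|\le K,\ z_i^2+z_j^2\ge K^{-2}\}$;*

*(c) $W_{ij}$ is quadratic on the ball $\|z-e_i\|\le1/K$, and $\nabla W_{ij}(e_i)=-e_j$.*

*Proof.* Let $\Pi$ project onto coordinates $i$ and $j$, and let $T(z)=z_j^3/3-z_i^2z_j$. On the unit circle of that plane, $T=-\frac13\sin3\phi$ in terms of the polar angle $\phi$. Hence $\|D^3T\|=2$. Also $\nabla T(e_i)=-e_j$.

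Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. With $J=\log K$, define
$$\chi(z)=\zeta\Big(\frac{\log\|z\|}{J}\Big)\,\zeta\Big(\frac{-\log\|\Pi z\|}{J}\Big),\qquad\tilde\chi(z)=1-\zeta\Big(\frac{-\log\|z-e_i\|}{J}\Big),$$
$$W_{ij}(z)=\chi(z)T(z)-\tilde\chi(z)T(z-e_i).$$
Both cutoffs are constant near the singularities of the logarithms, so they extend smoothly.

The function $\chi$ is supported in $Z_{ij}$. The function $\tilde\chi$ equals $1$ for $\|z-e_i\|\le1/K$. It is supported in $\|z-e_i\|\le K^{-1/2}$, where $\chi=1$. This proves (b) and shows that $0\le\chi-\tilde\chi\le1$. On the ball in (c), $W_{ij}(z)=T(z)-T(z-e_i)$, which proves (c).

For $p=1,2,3$ we have, with absolute constants,
$$\|D^p\chi(z)\|=O\big(J^{-1}\|\Pi z\|^{-p}\big),\qquad\|D^p\tilde\chi(z)\|=O\big(J^{-1}\|z-e_i\|^{-p}\big),$$
and $\|D^{3-p}T(z)\|=O(\|\Pi z\|^p)$. The product rule gives $D^3W_{ij}=(\chi-\tilde\chi)D^3T+O(1/J)$. Taking $K$ large proves (a). ∎

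By (a) and (b), $W_{ij}$ and its first two derivatives are bounded by a constant depending only on $\nu$.

Fix $\nu\in(0,1/4)$ and put $\theta=1-\nu$. Take the function $\tau-(\tau-\nu)_+^3/3$ on $[0,1+\nu]$, and extend it to be odd about $0$ and even about $1+\nu$. The extension is periodic and $C^2$, with a $2$-Lipschitz second derivative. Convolve it with a smooth even probability density supported in $[-\nu/2,\nu/2]$. The result $E$ satisfies
$$E(\tau)=\tau\ \text{ for }|\tau|\le\nu/2,\qquad|E|\le\tfrac23+\nu,\quad|E'|\le1,\quad|E''|\le2,\quad|E'''|\le2 .$$

For a small scale $\ell>0$, put $A(\tau)=\theta\ell^3E(\tau/\ell)$. Choose $s+1$ disjoint blocks of $b=\lfloor n/(s+1)\rfloor\ge1$ coordinates, and an index $i_j$ in block $j$ for $j=0,\dots,s$. Define
$$\Phi(x)=\tfrac12\|x\|^2+\sum_{i=1}^nA(x_i),\qquad\Phi_0(x)=\Phi(x)-2A(x_{i_0}).$$
Let $c_0$ minimize $\Phi$, and let $r_0=2\theta\ell^2$. For $j=1,\dots,s$ define recursively
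$$c_j=\operatorname{argmin}\Phi_{j-1},\qquad r_j=\theta r_{j-1}^2,\qquad\Phi_j=\Phi_{j-1}+w_j,$$
$$w_j(x)=\theta r_{j-1}^3\,W_{i_{j-1}i_j}\Big(\frac{x-c_{j-1}}{r_{j-1}}\Big).$$
Finally let $c_{s+1}=\operatorname{argmin}\Phi_s$.

The function $w_j$ is supported in the closed set $S_j=c_{j-1}+r_{j-1}Z_{i_{j-1}i_j}$. Let $B_j$ be the closed ball with center $c_j$ and radius $Kr_j$. Constants in $O(\cdot)$ depend only on $s$ and $\nu$ in the next lemma.

**Lemma 5** *If $\ell$ is small enough in terms of $s$ and $\nu$, then for $j=0,\dots,s$:*

*(a) $\nabla^2\Phi_j=I+O(\ell)$ and $\|D^3\Phi_j\|\le2-\nu$ everywhere, and the same holds for $\Phi$;*

*(b) $\Phi_j$ is quadratic on $B_j$, and $B_j\subset S_j\subset B_{j-1}$ if $j\ge1$;*

*(c) $c_{j+1}=c_j+r_j(e_{i_j}+O(\ell))$.*

*Proof.* The functions $\Phi$ and $\Phi_0$ are separable, with $|A''|\le2\ell$ and $|A'''|\le2\theta$. This gives (a) for both. On the cube $\|x\|_\infty\le\nu\ell/2$ they are quadratic with Hessian $I$. Hence $c_0=-\theta\ell^2\mathbf 1$ and $c_1=c_0+r_0e_{i_0}$. For small $\ell$ the cube contains $B_0$. This settles $j=0$.

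Assume the claims for $j-1$. The support of $w_j$ lies in $S_j\subset B_{j-1}$, where $D^3\Phi_{j-1}=0$. Moreover
$$\|D^3w_j\|\le\theta(2+\nu)\le2-\nu,\qquad\nabla^2w_j=O(r_{j-1})=O(\ell^2).$$
This proves (a).

By (c) for $j-1$, and because $r_j/r_{j-1}=O(\ell^2)$, every $x\in B_j$ satisfies
$$\frac{x-c_{j-1}}{r_{j-1}}=e_{i_{j-1}}+O(\ell).$$
For small $\ell$ this point lies in the ball of Lemma 4(c), which is contained in $Z_{i_{j-1}i_j}$. Thus $B_j\subset S_j$, and both $\Phi_{j-1}$ and $w_j$ are quadratic on $B_j$. This proves (b).

Since $c_j$ minimizes $\Phi_{j-1}$, Lemma 4(c) gives
$$\nabla\Phi_j(c_j)=\nabla w_j(c_j)=-r_j(e_{i_j}+O(\ell)).$$
Together with $\nabla^2\Phi_j=I+O(\ell)$, this proves (c). ∎

These functions show that the threshold in Theorem 1(c) cannot be raised.

**Theorem 2** *Fix $s\ge1$, $\eta>0$ and the parameters $\alpha,\beta,\epsilon$ in (4). There are $V_0>0$ and $C_0=C_0(s,\eta)$ such that the following holds for all $V\le V_0$, $Q\ge1$, $\gamma\in(0,1)$ and $n\ge C_0Q/\gamma$. There exist a risk $\hat R_0$ with minimizer $\mu_0$ and a finite family of risks $\hat R_1$, all of the form (3)–(4), such that:*

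*(a) Every pair $(\hat R_0,\hat R_1)$ satisfies Assumptions 1–2 with $\psi=0$, $\Omega=\mathcal M=\mathbb R^n$ and*
$$D_0\le(1+\eta)D_s^\star(V).$$

*(b) For every $(s,Q)$-method there is a member $\hat R_1$ of the family for which the output is $V$-accurate with probability at most $\gamma$.*

*(c) The losses satisfy all the assumptions of [1], with self-concordance understood as in (6). If $s=1$ and $\alpha>64$, they also satisfy (9).*

*Proof.* **Choice of scale.** Choose $\ell$ so that $(1-2\nu)r_s=\sqrt{2V}$. Since $\theta r_s=(\theta r_0)^{2^s}$, this means
$$2\ell^2=\theta^{-2}\Big(\frac{\theta}{1-2\nu}\Big)^{2^{-s}}\sigma,\qquad\sigma=(2V)^{2^{-(s+1)}} .$$
Each $w_j$ is $O(\ell^6)$ uniformly. For small $\ell$ we therefore have
$$\sup|\Phi_s-\Phi|\le2\big(\tfrac23+\nu\big)\ell^3 .$$
The ratio of the right side to $D_s^\star(V)=\frac43(\sigma/2)^{3/2}$ does not depend on $V$, and it tends to one as $\nu\to0$. Fix $\nu$ so that this ratio is at most $1+\eta$. From now on $V$, and hence $\ell$, is small. None of the smallness requirements involves $n$.

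**The risks.** Put $x=V^{3/10}\mu-\mathbf 1$, and set
$$\hat R_0(\mu)=\Phi(x),\qquad\hat R_1(\mu)=\Phi_s(x).$$
The family is indexed by $(i_0,\dots,i_s)$. All the minimizers have positive entries in the variable $\mu$. In epoch $k\in\{0,1\}$, let the channel be concentrated at one state $h_k$ with $f(\cdot,h_k)=\hat R_k-\varphi$. Then $\hat L_k=L_k$, and the drift is $\sup|\Phi_s-\Phi|$.

In the variable $x$, the Hessian of $\varphi$ has norm $O(V^{2/5})$ and Lipschitz constant $O(V^{1/10})$. By Lemma 5(a), both $\hat R_k$ and $L_k$ have Hessian $I+o(1)$ in this variable, with Lipschitz constant at most $2-\nu+o(1)$.

A function on $\mathbb R^n$ whose Hessian is at least $mI$ and is $2m^{3/2}$-Lipschitz is self-concordant. For smooth functions this follows from the third derivative criterion, and in general it follows by mollifying and passing to the limit in (6). Self-concordance is affine invariant, so (a) holds and the losses are self-concordant.

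In the variable $\mu$ we have $\Delta=O(V^{3/5})$, there is no sampling error, and $\bar D_0=O(V^{3/10}\ell^2)$. For $s=1$ this gives $\bar D_0=O(V^{11/20})=o(V^{1/2})$. The left side of (9) then tends to $2/\sqrt\alpha$, which proves (c).

**The queries.** Work in the variable $x$. Draw the indices $i_0,\dots,i_s$ independently and uniformly from their blocks, and condition on the random seed of the method. Consider an auxiliary run in which round $p$ is answered using $\Phi_{p-1}$ in place of $\Phi_s$.

In that run, the queries of round $p$ depend only on $i_0,\dots,i_{p-2}$, and so does $c_{p-1}$. Condition on these indices. For a query $y$ of round $p$, put $z=(y-c_{p-1})/r_{p-1}$. If $\|z\|>K$, then $y\notin S_p$. Otherwise
$$\mathbb E\big[z_{i_{p-1}}^2+z_{i_p}^2\big]\le K^2/b,$$
and Markov's inequality gives $\Pr(y\in S_p)\le K^4/b$.

By Lemma 5(b), the difference $\Phi_s-\Phi_{p-1}$ is supported in the closed set $S_p$. A query outside $S_p$ therefore receives the same answer from both functions. Consequently the actual run equals the auxiliary run, except with probability at most $sQK^4/b$.

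**The output.** The auxiliary output $\hat x$ and the point $c_s$ depend only on $i_0,\dots,i_{s-1}$. Put $z=(\hat x-c_s)/r_s$. If $\|z-e_{i_s}\|<1-\nu$, then $\|z\|<2$ and $z_{i_s}>\nu$. At most $4/\nu^2$ values of $i_s$ allow this, so it has probability at most $4/(\nu^2b)$.

In all other cases Lemma 5(c) gives $\|\hat x-c_{s+1}\|\ge(1-\nu-O(\ell))r_s$. By Lemma 5(a),
$$\Phi_s(\hat x)-\min\Phi_s\ge\frac{1-O(\ell)}{2}\,(1-\nu-O(\ell))^2r_s^2>\frac{(1-2\nu)^2r_s^2}{2}=V .$$
Averaged over the family and the seed, the success probability is thus at most $(sQK^4+4\nu^{-2})/b$. This is at most $\gamma$ for a suitable $C_0$. Some member of the family does no better than the average, which proves (b). ∎

**Remark 1** High dimension is needed only to defeat general methods. Near $c_j$ the function $\Phi_s$ agrees with $\Phi_j$, which is quadratic on a ball containing its minimizer $c_{j+1}$. Ordinary Newton steps from $c_0$ therefore visit exactly $c_1,\dots,c_s$, and they end with error greater than $V$. For Algorithm 1 with $\psi=0$, the threshold is thus attained already when $n=s+1$.

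**Remark 2** The hard losses are duals of the form (2). Indeed,
$$U(h,p)=\inf_\mu\{f(\mu,h)+\mu^T(p-p_{\max})\}$$
is finite and concave for $p\in\mathbb R^n$, and (2) recovers $f$ by biconjugacy. This utility is synthetic. Theorem 2 does not exclude better tolerance for a particular physical layer, or for a method that uses a closed form of $f$ together with the raw samples.

## 6. NUMERICAL COMPARISON

The table evaluates the one-step bounds; it does not report a simulation. The second column is the largest drift allowed by (10), even when (9) is ignored. The third column gives a drift for which the right side of (13) is at most $V$, which can be checked by substitution in (11). The last column is the asymptotic threshold, and it is not a guarantee at these values of $V$.

| $V$ | Allowed by [1] | Certified by Theorem 1(a) | $D_1^\star(V)$ |
|---|---|---|---|
| $10^{-4}$ | $1.7\times10^{-4}$ | $2.9\times10^{-3}$ | $1.9\times10^{-2}$ |
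| $10^{-6}$ | $3.9\times10^{-5}$ | $1.4\times10^{-3}$ | $3.4\times10^{-3}$ |
| $10^{-8}$ | $4.1\times10^{-6}$ | $3.8\times10^{-4}$ | $6.1\times10^{-4}$ |

The gain grows like $V^{-1/8}$ as $V\to0$. When $V$ has order $N^{-1/2}$, the admissible drift rises from order $N^{-1/4}$ to order $N^{-3/16}$.

## 7. CONCLUSION

For self-concordant empirical duals, a fixed number $s$ of Newton steps per epoch preserves accuracy $V$ up to a uniform drift of $(1-o(1))\frac{\sqrt2}{3}(2V)^{3/2^{s+2}}$. For one step this raises the known tolerance from order $V^{1/2}$ to order $V^{3/8}$ and removes the conditions on gradients. In high dimension, neither randomization, nor higher derivatives, nor parallel local queries improve even the constant. As in [1], the guarantee concerns the regularized dual, and self-concordance must be checked for the system at hand.

## 8. REFERENCES

[1] M. Eisen, K. Gatsis, G. J. Pappas, and A. Ribeiro, "Learning statistically accurate resource allocations in non-stationary wireless systems," in *Proc. IEEE ICASSP*, 2018.

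[2] M. Eisen, K. Gatsis, G. J. Pappas, and A. Ribeiro, "Learning in wireless control systems over non-stationary channels," arXiv:1803.01078, 2018.

[3] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Transactions on Signal Processing*, vol. 58, no. 12, pp. 6369–6386, 2010.

[4] T. Chen, A. Mokhtari, X. Wang, A. Ribeiro, and G. B. Giannakis, "Stochastic averaging for constrained optimization with application to online resource allocation," arXiv:1610.02143, 2016.

[5] A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann, and A. Ribeiro, "Adaptive Newton method for empirical risk minimization to statistical accuracy," in *Advances in Neural Information Processing Systems*, 2016.

[6] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Advances in Neural Information Processing Systems*, 2017.

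[7] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[8] R. Hildebrand, "Optimal step length for the Newton method near the minimum of a self-concordant function," arXiv:2003.08650, 2020.

[9] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[10] Y. Demidovich and P. Richtárik, "Drift, computation, and prediction: Toward an optimization foundation for continual learning," arXiv:2612.43520.

[11] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[12] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *American Mathematical Society Translations*, no. 4, 1949.

[13] I. J. Schoenberg, "The elementary cases of Landau's problem of inequalities between derivatives," *American Mathematical Monthly*, vol. 80, pp. 121–158, 1973.

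[14] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "Composite self-concordant minimization," *Journal of Machine Learning Research*, vol. 16, pp. 371–416, 2015.

[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, pp. 451–463, 1994.

[16] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," arXiv:1705.07260, 2017.

[17] Y. Dorn, "Optimal oracle complexity of superfast convex methods," arXiv:2612.25554, 2026.

[18] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, 2001.

[19] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.
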